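# Exceptional initial states for the logarithmic penalty: a sharp dimension bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the logarithmic penalty for a linear autonomous system with nonnegative controls, when the cost is the squared norm of the final state plus the squared distance to a reference control $r\in L^2$. Nothing is assumed about junction points. For almost every initial state, the $L^1$ error of the control divided by $\varepsilon|\log\varepsilon|$ has a finite limit. For $\frac12<\gamma<1$, we bound the Hausdorff dimension of the set of initial states where this error is not $O(\varepsilon^\gamma)$. The bound is an explicit function of $\gamma$, the state dimension and the Kalman ranks of the inputs. A Baire generic continuous $r$ attains it for all $\gamma$ at once.

**Key-words:** Optimal control, logarithmic penalty, control constraints, Hausdorff dimension, Kakeya estimates.

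## 1 Introduction

This paper asks for how many initial states the logarithmic penalty can converge slowly. Let $A\in\mathbb R^{n\times n}$, let $B\in\mathbb R^{n\times m}$ have nonzero columns $B_1,\dots,B_m$, and let $r\in L^2(0,T;\mathbb R^m)$. For $\varepsilon\ge0$, consider

$$
\begin{cases}
\displaystyle\operatorname*{Min}_u\ \tfrac12|y(T)|^2+\int_0^T\Big(\tfrac12|u(t)-r(t)|^2-\varepsilon\sum_{i=1}^m\log u_i(t)\Big)dt,\\[2mm]
\dot y=Ay+Bu,\quad y(0)=y^0,\quad u\ge0,
\end{cases}\tag{1}
$$

where the logarithms are omitted if $\varepsilon=0$. We denote the optimal control by $u_\varepsilon$.

Convergence of such approximations was studied by Bonnans and Guilbaud [3]. Alvarez, Bonnans and Laurent-Varin [2] found the rate $\varepsilon|\log\varepsilon|$ in a scalar example with one regular junction, and proposed (1) as the next case to examine. Alvarez, Bolte, Bonnans and Silva [1] then obtained the principal term of the expansion and the estimate $\|u_\varepsilon-u_0\|_{L^1}=O(\varepsilon|\log\varepsilon|)$. Their linear-quadratic problems are more general than (1), but strict complementarity may fail only at finitely many nondegenerate junctions. Other analyses, such as [14], assume a bound on the measure of the set where strict complementarity almost fails. All these are hypotheses on the unknown solution. Qualitative genericity results exist for bang-bang problems [6], but we know of no estimate of the set of data for which a given rate fails.

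We fix $r$ and let $y^0$ vary. The $L^1$ error is always $O(\sqrt\varepsilon)$, so for $0<s<1$ we set

$$
E_s:=\big\{y^0\in\mathbb R^n:\ \|u_\varepsilon-u_0\|_{L^1}\text{ is not }O(\varepsilon^{(1+s)/2})\text{ as }\varepsilon\downarrow0\big\}.
$$

For an integer $d\ge1$, define the continuous increasing function

$$
D_d(s):=\begin{cases}
\dfrac{s}{1-(d-1)s}&\text{if }0<s\le\dfrac1d,\\[3mm]
d-k+\dfrac{(k+1)s-1}{1-(k-1)s}&\text{if }\dfrac1{k+1}\le s\le\dfrac1k,\quad 1\le k\le d-1.
\end{cases}\tag{2}
$$

For a controllable system with one input, our main result (Theorem 6) says that the Hausdorff dimension of $E_s$ is at most $D_n(s)$ for every $r$, with equality for generic continuous $r$. The theorem also covers several inputs and uncontrollable systems. Theorem 8 adds that, for every $r$, the $\varepsilon\log\varepsilon$ expansion holds at almost every $y^0$, possibly with a zero coefficient.

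The question is geometric. The final costates for which strict complementarity fails at time $t$ form a hyperplane. The dynamics prescribe its direction, whereas its position depends on $r(t)$ and is arbitrary. For the double integrator this is a Kakeya configuration, with one line in each direction of an arc.

In the plane, the exponents in (2) and the extremal configurations at a single scale correspond to the case of a one-dimensional family of tubes in Fu and Ren [9, Theorem 1.4]. In higher dimensions, the closest results are the restricted projection theorems of Gan, Guo and Wang [10] and Zahl [16]. These concern the dimension of a typical projection, while we must control its heaviest fibre. To our knowledge, (2) is new for $d\ge3$ even as a geometric statement. Its proof uses Zahl's tangency theorem for the upper bound when $s<1/d$, and only classical tools elsewhere.

## 2 A general theorem on contact sets

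We first state the geometric result independently of the control problem. Let $b:[0,T]\to\mathbb R^d$ be of class $C^\infty$, with

$$
\det\big(b(t),b'(t),\dots,b^{(d-1)}(t)\big)\ne0\quad\text{for all }t.\tag{3}
$$

Given a Borel function $r:[0,T]\to\mathbb R$, set $\sigma(t,p):=r(t)-b(t)\cdot p$ and

$$
\Gamma_\delta(p):=\{t:|\sigma(t,p)|\le\delta\},\qquad
X_s:=\{p\in\mathbb R^d:\ |\Gamma_\delta(p)|\text{ is not }O(\delta^s)\text{ as }\delta\downarrow0\}.
$$

We write $\dim$ for Hausdorff dimension and $\mathbb B(x,\rho)$ for balls. A *dyadic* number is one of $1,\frac12,\frac14,\dots$. For Frostman's lemma, energies and differentiation of measures, see [12].

**Theorem 1.** *Assume (3).*

(i) *For every Borel function $r$ and every $s\in(0,1)$, we have $\dim X_s\le D_d(s)$.*

(ii) *For $r$ in a residual subset of $C([0,T])$, equality holds for all $s\in(0,1)$.*

The proof occupies the rest of the section. We may take $T=1$.

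For (i), note that $X_s$ is Borel and that each of its points satisfies $|\Gamma_\delta(p)|\ge\delta^s$ for infinitely many dyadic $\delta$. Suppose that $\dim X_s>\tau>D_d(s)$. Frostman's lemma gives a probability measure $\nu$ with compact support in $X_s$ such that

$$
\nu(\mathbb B(x,\rho))\le C\rho^\tau\quad\text{for all }x\text{ and }\rho.\tag{4}
$$

By the Borel–Cantelli lemma, we reach a contradiction once we prove

$$
\nu\{p:|\Gamma_\delta(p)|\ge\delta^s\}=O(\delta^a)\quad\text{for some }a>0.\tag{5}
$$

Let $S_t:=\{p:|\sigma(t,p)|\le\delta\}$. By Fubini's theorem,

$$
\int|\Gamma_\delta(p)|\,d\nu(p)=\int_0^1\nu(S_t)\,dt.\tag{6}
$$

If $d=1$, the right-hand side is $O(\delta^\tau)$ and (5) follows. So we assume $d\ge2$ in the proof of (i).

### The upper bound when $s\ge1/d$

We combine a multilinear form of Córdoba's argument [5] with Wolff's two-ends reduction [15].

The divided difference $b[t_0,\dots,t_j]$ is an average of $b^{(j)}/j!$. Splitting the time interval into finitely many short ones writes $X_s$ as a finite union. After rescaling time, we may therefore assume by (3) that

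$$
z_j(p):=b[t_0,\dots,t_j]\cdot p,\qquad0\le j\le d-1,
$$

are bi-Lipschitz coordinates on $\mathbb R^d$, uniformly in $t_0,\dots,t_{d-1}\in[0,1]$.

Take $k$ as in (2) and write $\tau=d-k+\theta$. Then $\theta>0$ and

$$
1+\theta\big(1-(k-1)s\big)-(k+1)s>0.\tag{7}
$$

Fix $\eta>0$ so small that $s':=s/(1-\eta)$ also satisfies (7), and $(k-1)s'<1$.

Let $\Gamma=\Gamma_\delta(p)$ have measure at least $\delta^s$. Choose an interval $I\subset[0,1]$ maximizing $|I|^{-\eta}|\Gamma\cap I|$. Comparison with $[0,1]$ gives $|I|\ge|\Gamma\cap I|\ge\delta^s|I|^\eta$, and hence

$$
|I|\ge|\Gamma\cap I|\ge\delta^{s'}.
$$

Fix $c>0$ with $(2c)^\eta\le1/(2k)$. By maximality, an interval of length $2c|I|$ contains at most a fraction $1/(2k)$ of $\Gamma\cap I$. Let $\ell$ be the dyadic number with $\ell/2<|I|\le\ell$, and set

$$
\Omega_\ell:=\{(t_0,\dots,t_k)\in[0,1]^{k+1}:\ c\ell/2\le|t_i-t_j|\le\ell\text{ for }i\ne j\}.
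$$

Choosing the points successively in $\Gamma\cap I$, we get $|\Omega_\ell\cap\Gamma^{k+1}|\ge2^{-k}\delta^{(k+1)s'}$. Integration in $p$ yields

$$
\nu\{|\Gamma_\delta|\ge\delta^s\}\le C\delta^{-(k+1)s'}\sum_{\ell\ge\delta^{s'}}\int_{\Omega_\ell}\nu(S_{t_0}\cap\dots\cap S_{t_k})\,dt_0\cdots dt_k,\tag{8}
$$

where the sum is over dyadic $\ell$.

Fix a point of $\Omega_\ell$. On $S_{t_0}\cap\dots\cap S_{t_k}\cap\operatorname{supp}\nu$, the coordinate $z_j$ varies by at most $C\delta\ell^{-j}$ if $j\le k$, and by at most $C$ otherwise. Put

$$
\rho:=\delta\ell^{1-k}\le\delta^{1-(k-1)s'}\le1.
$$

This set is then covered by $C\ell^{-1}\rho^{-(d-k-1)}$ balls of radius $\rho$. By (4), its measure is at most $C\ell^{-1}\rho^{1+\theta}=C\delta\ell^{-k}\rho^\theta$. Since $|\Omega_\ell|\le C\ell^k$, the right-hand side of (8) is at most

$$
C|\log\delta|\,\delta^{1+\theta(1-(k-1)s')-(k+1)s'}.
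$$

The exponent is positive, so (5) holds. ■

### The upper bound when $s<1/d$

Here $D_d(s)<1$, so we may take $\tau<1$.

**Proposition 2.** *Assume (3), and let $k:=d-1\ge1$, $0<\tau<1$ and $q:=1+1/(k\tau)$. Let $\nu$ be a compactly supported probability measure satisfying (4). Then, for every $\kappa>0$,*

$$
\int_0^1\nu(S_t)^q\,dt=O(\delta^{1/k-\kappa}).
$$

By Hölder's inequality, the proposition bounds (6) by $C\delta^{\tau/(1+k\tau)-\kappa}$. The inequality $\tau>D_d(s)$ is equivalent to $\tau/(1+k\tau)>s$. So (5) follows, and this will complete the proof of (i).

We need some terminology from [16]. A *$(\rho;j;K)$ rectangle* is the vertical $\rho$-neighborhood of the graph of a function of $C^j$ norm at most 1, above an interval of length $(K\rho)^{1/j}$. We omit $K$ when $K=1$. A function is *tangent* to a rectangle if its graph above that interval lies in the rectangle. Two $(\rho;j)$ rectangles are *comparable* if they lie in a common $(2^j\rho;j)$ rectangle.

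**Theorem 3** (Zahl [16, Definition 2.4 and Theorem 2.7]). *Given $j\ge1$ and $\alpha>0$, there is $\eta=\eta(j,\alpha)\in(0,1)$ such that the following holds for all small enough $\rho$. Let $\mathcal F$ be a finite set of polynomials of degree at most $\rho^{-\eta}$ and of $C^j([0,1])$ norm at most 1. Let $\mathcal R$ be a set of pairwise incomparable $(\rho;j)$ rectangles. Suppose that each $R\in\mathcal R$ has a set $\mathcal F(R)\subset\mathcal F$ of at least $\mu$ functions tangent to it, with this property: for $\rho'\in[\rho,1]$, $K\in[1,1/\rho']$ and every $(\rho';j;K)$ rectangle $R'\supset R$, at most $\rho^{-\eta}K^{-\alpha}\#\mathcal F(R)$ elements of $\mathcal F(R)$ are tangent to $R'$. Then*

$$
\#\mathcal R\le\rho^{-\alpha}(\#\mathcal F/\mu)^{1+1/j}.
$$

**Remark.** Proposition 2 is a close relative of the $L^{(k+1)/k}$ estimates that Zahl deduces from this theorem. We obtain the form we need by an induction on scales of the kind introduced by Bourgain and Guth [4].

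**Proof of Proposition 2.** Let $0<\kappa<1$ and $f_p(t):=b(t)\cdot p$. For dyadic $L$, for $H>0$ and for $t\in L\mathbb Z\cap[0,1)$, consider the coordinates

$$
x_i(p):=L^if_p^{(i)}(t)/H,\qquad0\le i\le k.
$$

A *$(t,L,H)$-cell* is a half-open unit lattice cube in these coordinates. By (3) and Taylor's formula, whenever $|t'-t|\le L\le1$,

$$
L^k|p|+\max_{i\le k}L^i|f_p^{(i)}(t')|\le C\max_{i\le k}L^i|f_p^{(i)}(t)|.\tag{9}
$$

Set $Z(L,H):=L\sum_t\sum_P\nu(P)^q$, where $t$ runs over the grid and $P$ over the $(t,L,H)$-cells. We will prove that

$$
Z(L,H)\le C_0L^{-(q+2)\kappa}H^{1/k}\quad\text{for all }L\text{ and }H.\tag{10}
$$

This suffices. Indeed, if $\delta/2<L\le\delta$ and $t'\in[t,t+L)$, then $S_{t'}\cap\operatorname{supp}\nu$ meets a bounded number of $(t,L,\delta)$-cells. The integral in the statement is thus at most $CZ(L,\delta)$, and $\kappa$ is arbitrary.

*Step 1: a subset of each cell.* For $j=1,\dots,k$, define successively

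$$
\alpha_j:=\kappa\,\zeta_1\cdots\zeta_{j-1}/k^2,\qquad\eta_j:=\eta(j,\alpha_j),\qquad\zeta_j:=\eta_j/(2k).
$$

Let $\lambda_*$ be a small dyadic number, to be fixed in Step 4. The constants $C$ below do not depend on it.

Given a cell $P$ with $\nu(P)>0$, start with $G_k:=P$ and $\lambda_k:=\lambda_*$. At stage $j=k,k-1,\dots,1$, choose a dyadic $\lambda_{j-1}\in[\lambda_j,1]$ and a dyadic interval $J$ of length $\lambda_{j-1}^k$ so as to maximize

$$
|J|^{-\alpha_j}\nu(G_j\cap\{x_j\in J\}),
$$

and put $G_{j-1}:=G_j\cap\{x_j\in J\}$. If $\lambda_{j-1}>\lambda_j^{\zeta_j}$, we stop, say that $P$ has *type* $(j,\lambda_j)$, and set $G:=G_{j-1}$. If we never stop, $P$ has type $(0,\lambda_0)$ and $G:=G_0$. A cell of type $(j,\lambda)$ has the following properties.

(a) We have $\lambda_*\le\lambda\le\lambda_*^{\zeta_1\cdots\zeta_k}$ and $\nu(G)\ge\lambda^\kappa\nu(P)$.

(b) For $i>j$, the coordinate $x_i$ varies by at most $\lambda^k$ on $G$.

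(c) If $j\ge1$, every interval $J'$ with $|J'|\ge\lambda^k$ satisfies
$$\nu(G\cap\{x_j\in J'\})\le C\lambda^{-\eta_j/2}|J'|^{\alpha_j}\nu(G).$$

For (a), the procedure did not stop at the stages $i>j$, so $\lambda_i\le\lambda\le\lambda_i^{\zeta_1\cdots\zeta_i}$ for $i\ge j$. Comparison with an interval of length 1 shows that each stage $i$ performed retains a fraction at least $\lambda_{i-1}^{k\alpha_i}\ge\lambda^{\kappa/k}$ of the mass. Property (b) holds because $\lambda_{i-1}\le\lambda$ for $i>j$. For (c), we may assume $|J'|\le1$. Cover $J'$ by two admissible intervals of length at most $2^k|J'|$, and use maximality together with $|J|\ge\lambda^{k\zeta_j}=\lambda^{\eta_j/2}$.

*Step 2: parents.* Suppose $L\le\lambda_*^{k+1}$, and fix a type $(j,\lambda)$. Put

$$
L^*:=L/\lambda\le\lambda^k,\qquad H^*:=H/\lambda^j.
$$

For a $(t,L,H)$-cell $P$ of this type, let $t^*\in L^*\mathbb Z$ satisfy $t\in[t^*,t^*+L^*)$. If $p,p'\in G$, then (b) gives

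$$
(L^*)^i|f^{(i)}_{p-p'}(t)|/H^*=\lambda^{j-i}|x_i(p-p')|\le1,\qquad 0\le i\le k.
$$

By (9), $G$ has diameter at most $C$ in the $(t^*,L^*,H^*)$ coordinates. Choose a $(t^*,L^*,H^*)$-cell $P^*$ meeting $G$, and call it the *parent* of $P$. Then $G$ lies in the union $Q$ of the cells within distance $C$ of $P^*$ in those coordinates.

Fix a parent and $\beta\in(0,1]$. Let $N(\beta)$ be the number of its children of the given type with $\nu(G)\ge\beta\nu(Q)$. There are $1/\lambda$ possible times $t$, and for each of them the sets $G$ are disjoint. Hence

$$
N(\beta)\le\lambda^{-1}\beta^{-1}.\tag{11}
$$

*Step 3: counting tangencies.* We claim that, if $j\ge1$ and $\lambda_*$ is small,

$$
N(\beta)\le C\lambda^{-\kappa}\beta^{-1-1/j}.\tag{12}
$$

Fix $p^*\in P^*$ and a small constant $c>0$. For $p\in Q$, let $h_p$ be the Taylor polynomial of degree $k$ at $0$ of

$$
\xi\mapsto c\,f_{p-p^*}(t^*+L^*\xi)/H^*.
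$$

The map $p\mapsto h_p$ is injective, and $\|h_p\|_{C^k([0,1])}\le1$. By (9), the Taylor remainder is $O(cL^*)$ in $C^k([0,1])$. Consequently, for a child at time $t=t^*+L^*\xi_t$ and for $p,p'\in Q$,

$$
(h_p-h_{p'})^{(i)}(\xi_t)=c\big(\lambda^{j-i}x_i(p-p')+O(\lambda^k)\big),\qquad0\le i\le k.\tag{13}
$$

In particular, for $c$ small and $p,p'\in G$, we have $|h_p-h_{p'}|<\lambda^j$ on $[\xi_t,\xi_t+\lambda]$. So all the $h_p$ with $p\in G$ are tangent to a $(\lambda^j;j)$ rectangle $R$ above this interval, centered on one of them.

Suppose that two of them, $h_p$ and $h_{p'}$, are tangent to a $(\rho';j;K)$ rectangle containing $R$, with $\lambda^j\le\rho'\le1/K$. Markov's inequality for polynomials of degree $k$ gives $|(h_p-h_{p'})^{(j)}(\xi_t)|\le C/K$. Since $1/K\ge\lambda^k$, (13) implies $|x_j(p-p')|\le C/K$. By (c), the points of $G$ whose polynomials are tangent to that rectangle carry at most a fraction

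$$
C\lambda^{-\eta_j/2}K^{-\alpha_j}\tag{14}
$$

of the mass of $G$.

Next, suppose that the rectangles of two children, centered on $h_p$ and $h_{p'}$, are comparable. They lie in a rectangle centered on some function $g$, above an interval $I$ of length $2\lambda$. The function $h_p-g$ has a bounded $j$-th derivative and is $O(\lambda^j)$ on a subinterval of length $\lambda$. By Lagrange interpolation it is $O(\lambda^j)$ on $I$, and the same holds for $h_{p'}-g$. Markov's inequality and (13) now give $|x_i(p-p')|\le C$ for all $i$, in the coordinates of either child. The two times differ by at most $L$. Thus each rectangle is comparable to those of a bounded number of children, and we can select $N(\beta)/C$ pairwise incomparable ones.

Finally, draw $M$ independent points with law $\nu|_Q/\nu(Q)$, and let $\mathcal F$ consist of the corresponding polynomials. They are almost surely distinct, since $\nu$ has no atoms. Apply the Glivenko–Cantelli theorem to $x_j$ on each of the finitely many sets $G$. For $M$ large, each $G$ contains at least $\beta M/2$ of the points, and (c), hence (14), holds for the empirical measure with a doubled constant. If $\lambda_*$ is small, Theorem 3 applies with $\rho=\lambda^j$ and $\alpha=\alpha_j$. Since $j\alpha_j\le\kappa$, it gives (12).

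*Step 4: induction.* The geometric mean of (11) and (12), with weights $1-j/k$ and $j/k$, gives

$$
N(\beta)\le C\lambda^{j/k-1-\kappa}\beta^{-1-1/k}.
$$

By (11), this also holds for $j=0$. As $q>1+1/k$, summation over dyadic $\beta$ bounds the sum of $\nu(G)^q$ over the children by $C\lambda^{j/k-1-\kappa}\nu(Q)^q$. We use (a) and sum over parents and types to obtain

$$
Z(L,H)\le C\sum_{(j,\lambda)}\lambda^{j/k-(q+1)\kappa}\,Z(L/\lambda,H/\lambda^j)\qquad\text{for }L\le\lambda_*^{k+1}.\tag{15}
$$

By (a), we can fix $\lambda_*$ so small that $C\sum_{(j,\lambda)}\lambda^\kappa\le1$. Then (15) shows that (10) holds for $L$ as soon as it holds for all larger dyadic lengths and all heights.

It remains to treat $L>\lambda_*^{k+1}$. There the cells have diameter $O(H)$, with a constant depending on $\lambda_*$. So (4) gives

$$
Z(L,H)\le\sup_P\nu(P)^{q-1}\le C_0H^{\tau(q-1)}=C_0H^{1/k}.
$$

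This starts the induction and proves (10). ■

### Sharpness

Let $d\ge1$. Fix $s\in(0,1)$ and $0<\tau<D:=D_d(s)$. Call a probability measure *admissible* if it has compact support and bounded density, and write

$$
\mathcal E(\mu):=\iint|x-x'|^{-\tau}\,d\mu(x)\,d\mu(x').
$$

The next lemma moves a measure onto small boxes whose points have long contact with $r$, at little cost in energy. The estimate for one box is that of Falconer's singular value function [7]. The random placement is familiar from random covering problems [13].

**Lemma 4.** *Let $r$ be continuous. Let $\mu$ be admissible, with support $K$ in an open set $O$, and assume that $\sigma(\cdot,p)$ has a zero for every $p\in K$. Given $\eta>0$, there exist a continuous $r'$, an admissible $\mu'$ supported in $O$, and $\delta\in(0,\eta)$ such that $\|r'-r\|_\infty\le\eta$, $\mathcal E(\mu')\le\mathcal E(\mu)+\eta$, and*

$$
|\{t:|r'(t)-b(t)\cdot p|\le\delta/2\}|\ge\delta^s/\eta\quad\text{for all }p\in\operatorname{supp}\mu'.\tag{16}
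$$

**Proof.** By compactness, there are a finite Borel partition $(K_a)$ of $K$ and intervals $J_a$ with $|\sigma|\le\eta$ on $J_a\times K_a$. Shrinking the intervals, we make them disjoint and of a common length $h>0$. For $N$ large, put

$$
\ell:=h/(2N),\qquad\delta:=(\eta\ell)^{1/s},\qquad\omega:=1/\log N,\qquad w_j:=\omega\,\ell^{[1/s-j]_+}.
$$

For an interval $I=[t,t+\ell]$, let $\pi_I$ be the uniform probability measure on

$$
W_I:=\{v\in\mathbb R^d:\ |b^{(j)}(t)\cdot v|\le w_j,\ 0\le j\le d-1\}.
$$

By (3), $|v|\le Cw_{d-1}\le C\omega$ on $W_I$. Since $\ell^jw_j\le\omega\ell^{1/s}$, Taylor's formula gives, for $N$ large,

$$
|b\cdot v|\le C\omega\ell^{1/s}\le\delta/2\quad\text{on }I,\text{ for all }v\in W_I.\tag{17}
$$

For any exponents $e_j\in[0,1]$, we have $\pi_I(\mathbb B(x,\rho))\le C\prod_j(\rho/w_j)^{e_j}$. If $s\le1/d$, take $e_{d-1}=D$. Otherwise, with $k$ as in (2), take $e_j=1$ for $j\ge k$ and $e_{k-1}=D-d+k$. Let the remaining exponents vanish. In both cases (2) gives

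$$
\sum_je_j=D,\qquad\sum_je_j[1/s-j]_+=1.
$$

Hence $\pi_I(\mathbb B(x,\rho))\le\min\{1,C\omega^{-D}\ell^{-1}\rho^D\}$, which implies

$$
\mathcal E(\pi_I)\le C\omega^{-\tau}\ell^{-\tau/D}=o(N).\tag{18}
$$

In each $J_a$, choose disjoint closed intervals $I_{a,1},\dots,I_{a,N}$ of length $\ell$. Draw $\xi_1,\dots,\xi_N$ independently with law $\mu$, and set $I_i:=I_{a,i}$ when $\xi_i\in K_a$. Let $\mu'$ be the average of the translates of $\pi_{I_i}$ by $\xi_i$. It is admissible, and supported in $O$ for $N$ large.

To estimate its energy, let $Y_i$ be uniform on $\xi_i+W_{I_i}$ given $\xi_i$, the pairs $(\xi_i,Y_i)$ being independent. Then $|Y_i-\xi_i|\le C\omega$. The density of $Y_i$ is at most the number of sets $K_a$ times the supremum of the density of $\mu$. For $i\ne l$, we split according to whether $|\xi_i-\xi_l|\ge\sqrt\omega$ and find

$$
\mathbb E|Y_i-Y_l|^{-\tau}\le(1+C\sqrt\omega)\,\mathcal E(\mu)+C\omega^{(d-\tau)/2}.
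$$

By (18), the diagonal terms contribute $o(1)$ to $\mathcal E(\mu')$. So for $N$ large, some realization satisfies $\mathcal E(\mu')\le\mathcal E(\mu)+\eta$.

Set $r':=b\cdot\xi_i$ on each $I_i$. There $|r'-r|\le\eta$, and we extend $r'-r$ continuously with the same bound. As $\ell=\delta^s/\eta$, (16) follows from (17). ■

**Proof of Theorem 1(ii).** We use the Banach–Mazur game in $C([0,1])$, in which two players alternately choose nested nonempty open sets. A set is residual if the second player can force the intersection to lie in it [11, Theorem 8.33].

The first player's opening set contains some $r$ for which $\sigma(\cdot,p)$ takes both signs for some $p$: choose $p$ with $\sigma(\frac12,p)=0$ and perturb $r$ near $\frac12$. The second player answers with a neighborhood $\mathcal U_0$ of this $r$, and records a ball $O_0$ such that the sign change persists on $\mathcal U_0\times O_0$. He also records an admissible $\mu_0$ supported in $O_0$.

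At move $l\ge1$, he is given an open set $\mathcal V\subset\mathcal U_{l-1}$. He applies Lemma 4 to some $r\in\mathcal V$, to $\mu_{l-1}$ and to $O_{l-1}$, with $\eta\le2^{-l}$ so small that $r'\in\mathcal V$. This gives $\mu_l$ and $\delta_l$. By (16), there are open neighborhoods $\mathcal U_l\subset\mathcal V$ of $r'$ and $O_l$ of $\operatorname{supp}\mu_l$ such that $\overline{O_l}\subset O_{l-1}$ and

$$
|\Gamma_{\delta_l}(p)|\ge2^l\delta_l^s\quad\text{for all }(r,p)\in\mathcal U_l\times O_l.
$$

He plays $\mathcal U_l$.

If $r\in\bigcap_l\mathcal U_l$, the compact set $\bigcap_lO_l$ lies in $X_s$. It carries a weak limit point of $(\mu_l)$, whose energy is at most $\mathcal E(\mu_0)+1$ by lower semicontinuity. Hence $\dim X_s\ge\tau$ for a residual set of $r$. We intersect these sets over rational $s$ and $\tau$. Since $X_s$ increases with $s$ and $D_d$ is continuous, the conclusion holds for all $s$. ■

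## 3 The linear-quadratic problem

We return to (1). Set

$$
b_i(t):=e^{(T-t)A}B_i,\qquad\sigma_i(t,p):=r_i(t)-b_i(t)\cdot p,\qquad\phi_\varepsilon(x):=\tfrac12\big(x+\sqrt{x^2+4\varepsilon}\big).
$$

As in [2, Section 4], the optimality conditions read $u_{\varepsilon,i}(t)=\phi_\varepsilon(\sigma_i(t,p_\varepsilon))$, where the final costate $p_\varepsilon=y_\varepsilon(T)$ solves

$$
F_\varepsilon(p_\varepsilon)=e^{TA}y^0,\qquad F_\varepsilon(p):=p-\sum_i\int_0^Tb_i(t)\,\phi_\varepsilon(\sigma_i(t,p))\,dt.\tag{19}
$$

The difference quotients of $\phi_\varepsilon$ lie in $[0,1]$. So for every $\varepsilon\ge0$, the map $F_\varepsilon$ is Lipschitz and strongly monotone, and hence a bi-Lipschitz bijection of $\mathbb R^n$. Thus (19) has a unique solution, which by strict convexity of (1) yields the unique optimal control. Moreover, *the map $y^0\mapsto p_0$ is a bi-Lipschitz bijection*.

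In what follows $\sigma_i$ stands for $\sigma_i(\cdot,p_0)$. Consider

$$
g_\varepsilon(x):=\phi_\varepsilon(x)-\phi_0(x)=\frac{2\varepsilon}{|x|+\sqrt{x^2+4\varepsilon}}=\sqrt\varepsilon\,g_1(x/\sqrt\varepsilon).
$$

This function is even, and decreases from $\sqrt\varepsilon$ to $0$ on $\mathbb R_+$. Let $\theta_{\varepsilon,i}(t)\in[0,1]$ be the mean of $\phi_\varepsilon'$ between $\sigma_i(t,p_0)$ and $\sigma_i(t,p_\varepsilon)$. Then

$$
u_{\varepsilon,i}-u_{0,i}=g_\varepsilon(\sigma_i)-\theta_{\varepsilon,i}\,b_i\cdot(p_\varepsilon-p_0).\tag{20}
$$

The state equation gives $p_\varepsilon-p_0=\sum_i\int b_i(u_{\varepsilon,i}-u_{0,i})\,dt$, and therefore

$$
\Big(\mathrm{Id}+\sum_i\int_0^T\theta_{\varepsilon,i}\,b_ib_i^\top dt\Big)(p_\varepsilon-p_0)=\sum_i\int_0^Tb_i\,g_\varepsilon(\sigma_i)\,dt.\tag{21}
$$

**Lemma 5.** *Let $0<s<1$. Then $y^0\notin E_s$ if and only if $|\{|\sigma_i|\le\delta\}|=O(\delta^s)$ for every $i$.*

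**Proof.** Let $\Delta_\varepsilon:=\sum_i\int g_\varepsilon(\sigma_i)\,dt$. By (21), $|p_\varepsilon-p_0|\le C\Delta_\varepsilon$. By the state equation, $|p_\varepsilon-p_0|\le C\|u_\varepsilon-u_0\|_{L^1}$. With (20), these give

$$
C^{-1}\Delta_\varepsilon\le\|u_\varepsilon-u_0\|_{L^1}\le C\Delta_\varepsilon.
$$

In particular, the error is always $O(\sqrt\varepsilon)$. Since $g_\varepsilon(x)\ge\sqrt\varepsilon/2$ for $|x|\le\sqrt\varepsilon$, the stated condition is necessary. Conversely, if it holds, then

$$
\Delta_\varepsilon=\sum_i\int_0^\infty|\{|\sigma_i|\le x\}|\,|g_\varepsilon'(x)|\,dx\le C\varepsilon^{(1+s)/2}\int_0^\infty x^s|g_1'(x)|\,dx.
$$

The last integral is finite because $g_1'(x)=O(x^{-2})$ at infinity. ■

Let $V_i:=\operatorname{span}\{B_i,AB_i,A^2B_i,\dots\}$ and $d_i:=\dim V_i\ge1$. The curve $b_i$ lies in $V_i$, and it satisfies (3) there because $b_i^{(j)}(t)=(-1)^je^{(T-t)A}A^jB_i$. Let $X_s^i\subset V_i$ be the set associated with $(b_i,r_i)$ in Section 2.

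By Lemma 5, the map $y^0\mapsto p_0$ sends $E_s$ onto $\bigcup_i(X_s^i\times V_i^\perp)$. Bi-Lipschitz maps preserve dimension, and taking the product of a nonempty set with $V_i^\perp$ adds $n-d_i$ to it. Since a finite product of residual sets is residual, Theorem 1 gives our main result.

**Theorem 6.** *Consider problem (1), where the columns of $B$ are nonzero, and let $d_i$ be the rank of $(B_i,AB_i,\dots,A^{n-1}B_i)$. For every $r\in L^2(0,T;\mathbb R^m)$ and every $s\in(0,1)$,*

$$
\dim E_s\le\max_{1\le i\le m}\big(n-d_i+D_{d_i}(s)\big).
$$

*For each $(A,B,T)$, there is a residual set of $r\in C([0,T];\mathbb R^m)$ for which equality holds for all $s\in(0,1)$.*

For the double integrator, for instance, the largest possible dimension of the set where the error is not $O(\varepsilon^\gamma)$ is

$$
\frac{2\gamma-1}{2-2\gamma}\quad\text{if }\tfrac12<\gamma\le\tfrac34,\qquad\qquad4\gamma-2\quad\text{if }\tfrac34\le\gamma<1.
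$$

**Remark.** The uniform errors of the state and costate are $O(\|u_\varepsilon-u_0\|_{L^1})$, so the upper bound applies to them too. Suppose that some vector $\xi$ satisfies $\xi\cdot b_i(t)>0$ for all $i$ and $t$, as happens for a chain of integrators. Then (21) gives $|p_\varepsilon-p_0|\ge c\Delta_\varepsilon$, and the bound is sharp for these errors as well.

## 4 Expansion at almost every initial state

Theorem 6 shows that each $E_s$ is Lebesgue negligible. We now recover the exact scale $\varepsilon|\log\varepsilon|$ almost everywhere. The role of the junction points is played by a measure on the time axis.

**Lemma 7.** *Let $b:[0,T]\to\mathbb R^n\setminus\{0\}$ be continuous and $r$ be Borel. For almost every $p$, there is a finite nonnegative measure $\Lambda$ on $[0,T]$ such that*

$$
\lim_{\delta\downarrow0}\frac1{2\delta}\int_{\Gamma_\delta(p)}w\,dt=\int w\,d\Lambda\quad\text{for all }w\in C([0,T]).\tag{22}
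$$

**Proof.** Let $H_t$ be the hyperplane $\{\sigma(t,\cdot)=0\}$, and $h(t):=|\sigma(t,p)|/|b(t)|$ its distance to $p$. For a dyadic subinterval $I$ of $[0,T]$, consider the measure

$$
\mu_I:=\int_I\mathcal H^{n-1}|_{H_t}\,dt.
$$

It satisfies $\mu_I(\mathbb B(p,\rho))\le C\rho^{n-1}$. For almost every $p$ and for all $I$, the ratio $\rho^{-n}\mu_I(\mathbb B(p,\rho))$ has a finite limit as $\rho\downarrow0$, and is therefore bounded on $(0,\infty)$. Fix such a $p$. Integrating a Gaussian against $\mu_I$ in two ways gives

$$
\frac{\pi^{(n-1)/2}}{\rho}\int_Ie^{-h(t)^2/\rho^2}dt=\int_0^\infty2ze^{-z^2}\,\frac{\mu_I(\mathbb B(p,\rho z))}{\rho^n}\,dz.
$$

By dominated convergence, this has a finite limit as $\rho\downarrow0$. Karamata's Tauberian theorem [8, XIII.5], applied to the distribution of $h^2$, shows that

$$
a_I:=\lim_{\delta\downarrow0}\frac{|\{t\in I:h(t)\le\delta\}|}{2\delta}
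$$

exists and is finite. When the Gaussian limit is zero, this follows directly from $\mathbf 1_{\{h\le\rho\}}\le e^{1-h^2/\rho^2}$.

Let $w\ge0$ be continuous, and take a dyadic partition of $[0,T]$. The lower and upper limits in (22) lie between

$$
\sum_Ia_I\,\inf_Iw\,\inf_I|b|\qquad\text{and}\qquad\sum_Ia_I\,\sup_Iw\,\sup_I|b|.
$$

Since $\sum_Ia_I=a_{[0,T]}$, the gap tends to zero with the mesh. So the limit exists, and it defines a positive linear functional of $w$. ■

**Theorem 8.** *Consider problem (1), where the columns of $B$ are nonzero and $r\in L^2(0,T;\mathbb R^m)$. For almost every $y^0$, the measure $\Lambda_i$ given by (22) for $(b_i,r_i)$ exists at $p_0$ for every $i$. Whenever these measures exist, set*

$$
v:=\Big(\mathrm{Id}+\sum_i\int_{\{\sigma_i>0\}}b_ib_i^\top dt\Big)^{-1}\sum_i\int b_i\,d\Lambda_i.
$$

*Then, with $\|u\|_{L^1}=\sum_i\int|u_i|\,dt$,*

$$
\frac{p_\varepsilon-p_0}{\varepsilon|\log\varepsilon|}\to v,\qquad
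\frac{\|u_\varepsilon-u_0\|_{L^1}}{\varepsilon|\log\varepsilon|}\to\sum_i\Big(\Lambda_i([0,T])+\int_{\{\sigma_i>0\}}|b_i\cdot v|\,dt\Big).\tag{23}
$$

**Proof.** The first assertion follows from Lemma 7, since $y^0\mapsto p_0$ is bi-Lipschitz. For continuous $w$,

$$
\int_0^Tw\,g_\varepsilon(\sigma_i)\,dt=\int_0^\infty\Big(\int_{\{|\sigma_i|\le x\}}w\,dt\Big)|g_\varepsilon'(x)|\,dx.
$$

For fixed $a>0$, the range $x\ge a$ contributes $O(\varepsilon)$. Since $g_1(x)=1/x+O(x^{-3})$ at infinity, we also have $\int_0^a2x|g'_\varepsilon(x)|\,dx=\varepsilon|\log\varepsilon|+O(\varepsilon)$. Letting $a$ be small and using (22), we obtain

$$
\frac1{\varepsilon|\log\varepsilon|}\int_0^Tw\,g_\varepsilon(\sigma_i)\,dt\to\int w\,d\Lambda_i.
$$

By (22), the set $\{\sigma_i=0\}$ is negligible. As $p_\varepsilon\to p_0$, it follows that $\theta_{\varepsilon,i}\to\mathbf 1_{\{\sigma_i>0\}}$ almost everywhere. The first limit in (23) now follows from (21).

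Divide (20) by $\varepsilon|\log\varepsilon|$, and call the two terms on the right $\varphi_\varepsilon$ and $\psi_\varepsilon$. The first is nonnegative, tends to zero almost everywhere, and has integral tending to $\Lambda_i([0,T])$. The second converges boundedly almost everywhere to $\psi:=-\mathbf 1_{\{\sigma_i>0\}}\,b_i\cdot v$. Hence $|\varphi_\varepsilon+\psi_\varepsilon|-\varphi_\varepsilon$ converges boundedly to $|\psi|$, which gives the second limit. ■

**Remark.** In the example of [2], $b=1$ and $\sigma(t)=2t-1$. So $\Lambda$ is half the Dirac mass at $\frac12$, and $v=\frac13$, in agreement with [2, Proposition 3]. The second limit in (23) equals $\frac23$, the constant in the upper estimate obtained there.

## 5 Concluding remarks

For problem (1), the $\varepsilon\log\varepsilon$ expansion needs no hypothesis on the junctions if a negligible set of initial states is discarded. The size of the set where a slower power rate fails is bounded in terms of the state dimension and the Kalman ranks alone, and the bound cannot be improved for continuous references.

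Two questions remain open. Our extremal references are only known to be continuous, and we do not know the sharp dimension within a given Hölder class. Also, our proofs use that $\sigma_i$ is affine in the final costate. A running cost on the state destroys this property, and we do not know whether (2) remains the answer in that case.
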